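# Second-order sector conditions for recurrent neural network control systems: larger regions of incremental stability and a sharp separation principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional incremental input-to-state stability (δISS) of recurrent neural network control systems is certified by linear matrix inequalities (LMIs), together with the requirement that the slope of each neuron stay in a sector. We show that the same LMIs certify considerably more. First, a given LMI solution certifies δISS up to an explicit radius in each neuron. For every smooth activation, this radius is within a factor $\sqrt2$ of the best one valid for all networks. For tanh neurons centred at the setpoint, it replaces the known radius $\bar v$ by $(1+o(1))\sqrt{\bar v}\cosh\bar v$ as $\bar v\to\infty$, which is asymptotically exact. Second, an observer and a state feedback certified by separate LMIs form a δISS loop around any fixed admissible nominal trajectory, provided that the certified disturbance tube of each neuron is thinner than an explicit threshold. The threshold does not depend on dimensions, weights or gains, and it is exact for globally valid sectors. For tanh and the sector $[0,4/3]$ it equals $\sqrt3/2$. Above this value there are certified plants that no strictly causal controller holding the setpoint can make δISS.

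## 1 Introduction

Incremental input-to-state stability (δISS) [2] is the property usually sought when a recurrent neural network (RNN) model is used for control. It makes the loop forget its initial condition under persistent disturbances, and it provides the tubes needed in robust nonlinear model predictive control (NMPC) [3].

Global δISS can be enforced through linear matrix inequalities (LMIs) [4], but these are often infeasible. La Bella et al. [5] therefore developed regional conditions for the stability of an equilibrium. Ravasio et al. [1] extended the regional approach to δISS and built an observer, a state feedback and a tube-based NMPC on it. Two basic questions remain after that work.

The first concerns the size of the region. In [1], the derivative of every activation must stay in the sector used by the LMI. If this confines a tanh neuron to $[-\bar v,\bar v]$ with $\bar v$ large, the same sector guarantees stability of the origin on an interval of radius about $\cosh^2\bar v$. The incremental property thus appears to cost an exponential factor. State-dependent contraction metrics [9,10] can do better than constant ones, and they can be sought by sum-of-squares programming [12]. The closest idea to ours is due to Pogromsky and Matveev [11], who combine a quadratic form with an auxiliary function of the state to study forced oscillations. To our knowledge, the radius on which a sector LMI actually guarantees δISS has not been determined.

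The second question is whether the output-feedback loop is δISS. In [1], the estimated state is δISS when the estimation error is regarded as an external input, and the complete loop has an asymptotic gain about the setpoint. However, in the presence of disturbances the estimation error depends on the control, and this closes a further loop. The separation principles in [6,7] establish convergence of the undisturbed loop. Barbara et al. [8] show that disturbances can destroy contraction. They recover it by limiting the Lipschitz constant of the feedback from the innovations, in relation to the strength of this coupling.

We answer both questions with one argument. The LMI is applied to a trajectory and to its first variation, and the two inequalities are added. The slack of the sector inequality along the trajectory then compensates for its violation by the variation. The contributions are the following.

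*(i)* We give an explicit radius $R$ up to which a sector LMI certifies δISS, with explicit rate and gain (Theorem 4). For tanh neurons centred at the setpoint, $R$ is exponential in the radius of [1]. No guarantee depending only on the activation and the sector can exceed $\sqrt2R$, and for these neurons the factor tends to one as $\bar v\to\infty$ (Proposition 3 and Theorem 5).

*(ii)* We prove a separation principle for δISS (Theorem 6). Beyond the two LMIs and their locality constraints, it requires one scalar inequality per neuron.

*(iii)* We show that this inequality is sharp for every smooth activation and every globally valid sector. For tanh and the sector $[0,4/3]$, it is also sharp among all strictly causal controllers that hold the setpoint (Theorem 7).

The argument is a real counterpart of the Earle–Hamilton theorem [13], by which strict invariance of a bounded complex domain implies contraction. Intrinsic complex metrics are used for holomorphic systems in [14]. No analyticity is required here.

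Section 2 presents the model and the second-order sector conditions. Section 3 treats regional δISS, and Section 4 the output-feedback loop. Section 5 contains an example and Section 6 concludes. All proofs are collected in Appendix A.

### Preliminaries

We write $x^+$ for $x(k+1)$, $\|x\|_P^2=x^\top Px$ and $\mathcal E(P)=\{x:\|x\|_P\le1\}$. The infimum of the empty set is $+\infty$.

A system with state $x$ and input $d$ is *exponentially δISS with rate $\rho<1$* with respect to the sets $\mathcal X$ and $\mathcal D$ if $\mathcal X$ is invariant for inputs in $\mathcal D$ and, for some constant $c$, any two trajectories in these sets satisfy

$$\|x(k)-x'(k)\|\le c\rho^k\|x(0)-x'(0)\|+c\max_{j<k}\|d(j)-d'(j)\|.$$

This implies δISS in the sense of [1,3]. Our counterexamples violate that weaker property as well.

## 2 Problem statement

### 2.1 The plant model

Consider the RNN

$$x^+=Ax+Bu+Dd+G\sigma(v),\qquad v=\tilde Ax+\tilde Bu+\tilde Dd,\qquad y=Cx+D_yd,\tag{1}$$

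with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\sigma(v)=(\sigma_1(v_1),\dots,\sigma_\nu(v_\nu))$. This is the class of [1], with process disturbance and measurement noise collected in $d$. Constant offsets may be added to the first two equations. They cancel in all differences of trajectories and are needed only in Theorem 7(b).

**Assumption 1.** Each $\sigma_i$ is twice continuously differentiable with bounded derivative, and $d(k)\in\mathcal E(Q)$ for all $k$, where $Q\succ0$. □

### 2.2 Sector certificates

Each subsystem studied below has the form

$$z^+=\mathsf Az+\mathsf Dd+Gs,\qquad \zeta=\mathsf Fz+\mathsf Ed,\tag{2}$$

where $\zeta$ is a difference of preactivations and $s$ is the corresponding difference of activations. With a sector $[a,b]$, $a<b$, we associate the form

$$M(\zeta,s)=(s-a\zeta)(b\zeta-s).$$

We write $M_i$ for the form associated with the sector $[a_i,b_i]$ of neuron $i$.

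**Definition 1.** A *certificate* for (2) with input weight $Q$ consists of $P\succ0$, $S_1,\dots,S_\nu\ge0$ and $\alpha\in[0,1)$ such that, for all vectors $z$, $d$ and $s$,

$$\|z^+\|_P^2+\sum_{i=1}^\nu S_iM_i(\zeta_i,s_i)\le\alpha\|z\|_P^2+(1-\alpha)\|d\|_Q^2.\tag{3}$$

□

The LMIs of [1, Propositions 2 and 4] produce certificates. In the notation of that paper, $[a_i,b_i]=[1-1/h_i,1]$, $\alpha=1-1/\gamma$, and $P$ is the Lyapunov matrix divided by $\gamma$. A general sector is handled by the same LMIs, using $q_i=b_iv_i-\sigma_i(v_i)$ and $h_i=1/(b_i-a_i)$.

### 2.3 Second-order sector conditions

The first condition describes a neuron relative to a fixed operating point. Let $\psi$ be continuously differentiable with $\psi(0)=0$. On the set $\mathcal Z=\{\zeta:\psi'(\zeta)\notin[a,b]\}$ define

$$\chi(\zeta)=\sqrt{\frac{\max\{M(\zeta,\psi(\zeta)),0\}}{-M(1,\psi'(\zeta))}},$$

and let

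$$R=\inf_{\zeta\in\mathcal Z}\sqrt{\zeta^2+\chi(\zeta)^2},\qquad \bar R=\inf_{\zeta\in\mathcal Z}\big(|\zeta|+\chi(\zeta)\big).\tag{4}$$

Then $R\le\bar R\le\sqrt2R$. The incremental sector condition holds only up to the radius $\inf_{\mathcal Z}|\zeta|$, which is at most $R$.

**Lemma 1.** If $\zeta^2+\xi^2\le R^2$, then

$$M(\zeta,\psi(\zeta))+M(\xi,\psi'(\zeta)\xi)\ge0.\tag{5}$$

□

The second condition compares two moving points, as required for an observer. Let $\sigma$ be a scalar activation with $\sigma'\in[a,b]$ on an interval $\mathcal V$, and define

$$R^{\rm o}=\inf_{v\in\mathcal V,\ \sigma''(v)\ne0}\ \frac{2\,(\sigma'(v)-a)\,(b-\sigma'(v))}{(b-a)\,|\sigma''(v)|}.\tag{6}$$

**Lemma 2.** If $v,\hat v\in\mathcal V$ and $|\xi|,|\hat\xi|\le R^{\rm o}$, then

$$M\big(v-\hat v,\ \sigma(v)-\sigma(\hat v)\big)+M\big(\xi-\hat\xi,\ \sigma'(v)\xi-\sigma'(\hat v)\hat\xi\big)\ge0.\tag{7}$$

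□

Both radii result from a scalar minimisation. For tanh they are as follows.

**Proposition 3.**

(a) Let $\psi=\tanh$ and $[a,b]=[1/\cosh^2\bar v,\,1]$, so that the locality radius of [1] is $\bar v>0$. Then

$$R\ge\sqrt{\bar v\coth\bar v-1}\,\cosh\bar v.$$

As $\bar v\to\infty$, both $R$ and $\bar R$ equal $(1+o(1))\sqrt{\bar v}\cosh\bar v$.

(b) Let $\sigma=\tanh$, $\mathcal V=\mathbb R$ and $a=0$. Then $R^{\rm o}=2\sqrt{b-1}/b$ for $1\le b\le2$, and $R^{\rm o}=1$ for $b\ge2$. □

For instance, $\bar v=3$ gives $R>14$, and $\bar v=5$ gives $R>148$.

## 3 Regional δISS

### 3.1 The certified region

Let $(\bar x,\bar u)$ be an equilibrium of the undisturbed plant, with preactivation $v^0$. Under the law $u=\bar u+K(x-\bar x)$, the deviation $z=x-\bar x$ satisfies (2) with

$$s_i=\psi_i(\zeta_i),\qquad\psi_i(\zeta_i)=\sigma_i(v_i^0+\zeta_i)-\sigma_i(v_i^0).\tag{8}$$

The closed-loop observer of [1, Proposition 4] has the same form, with the noise and the estimation error as input. Given a certificate, let $r_i$ be the maximum of $|\zeta_i|$ over $z\in\mathcal E(P)$ and $d\in\mathcal E(Q)$. Let $R_i$ be the radius (4) of $\psi_i$ and $[a_i,b_i]$.

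**Theorem 4.** Let Assumption 1 hold. Suppose that (2) has a certificate and that, for some $\vartheta\in(0,1)$,

$$r_i\le\vartheta R_i,\qquad i=1,\dots,\nu.\tag{9}$$

Then (2), (8) is exponentially δISS with respect to $\mathcal E(P)$ and $\mathcal E(Q)$. With $\rho^2=\alpha+(1-\alpha)\vartheta^2$, any two trajectories in these sets satisfy

$$\|z(k)-z'(k)\|_P\le\frac{\rho^k\|z(0)-z'(0)\|_P+\max_{j<k}\|d(j)-d'(j)\|_Q}{\sqrt{1-\vartheta^2}}.\tag{10}$$

□

The design problem keeps its size. In the controller locality LMI of [1], the entry $(\bar v_i(h_i)-|v_i^0|)^2$ is replaced by $\vartheta^2R_i^2$. Any locality constraints required by the observer remain in force.

Since (3) is homogeneous in $(P,S,Q)$, an existing solution can also be reused. Its state and disturbance ellipsoids may be dilated by any common factor that preserves (9).

The proof uses the metric $\|\delta z\|_P/\sqrt{1-\vartheta^2\|z\|_P^2}$. The dynamics may expand distances in the norm $\|\cdot\|_P$, but the certificate then forces $\|z\|_P$ to decrease enough to compensate.

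### 3.2 Sharpness

**Theorem 5.** Let $\psi$ and $[a,b]$ be as in Section 2.3, and let $r>\bar R$. There is a system (2), (8) with two states, two neurons equal to $\psi$, and a scalar disturbance with $Q=1$, having both of the following properties.

- It has a certificate with $r_1=r_2<r$.
- For $d\equiv1$, it has an exponentially unstable equilibrium in the interior of $\mathcal E(P)$.

In particular, it is not δISS with respect to $\mathcal E(P)$ and $\mathcal E(Q)$. □

The largest radius on which every certificate guarantees δISS therefore lies in $[R,\bar R]$. For tanh neurons with $v^0=0$ and large $\bar v$, the comparison is the following.

| Guarantee obtained from the same LMI | Asymptotic radius |
|---|---|
| δISS through the incremental sector condition [1] | $\bar v$ |
| δISS, best radius valid for all networks | $\sqrt{\bar v}\cosh\bar v$ |
| Invariance and stability of the equilibrium | $\cosh^2\bar v$ |

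Up to a logarithmic factor, the δISS radius is the square root of the equilibrium radius. The condition of [1] gives only its logarithm.

## 4 Output-feedback design

### 4.1 The control system

Let $(\tilde x,\tilde u)$ be a trajectory of (1) with $d=0$, and let $\tilde v$ be its preactivation. It may be a setpoint or a time-varying plan. Up to a reparametrisation of $L$, the observer and control law of [1] are

$$\begin{aligned}\hat x^+&=A\hat x+Bu+L(y-C\hat x)+G\sigma(\hat v),\\ \hat v&=\tilde A\hat x+\tilde Bu+\tilde L(y-C\hat x),\\ u&=\tilde u+K(\hat x-\tilde x).\end{aligned}\tag{11}$$

The estimation error $e=x-\hat x$ satisfies

$$\begin{aligned}e^+&=(A-LC)e+(D-LD_y)d+G(\sigma(v)-\sigma(\hat v)),\\ v-\hat v&=(\tilde A-\tilde LC)e+(\tilde D-\tilde LD_y)d.\end{aligned}\tag{12}$$

The tracking error $z=\hat x-\tilde x$ satisfies

$$\begin{aligned}z^+&=(A+BK)z+L(Ce+D_yd)+G(\sigma(\hat v)-\sigma(\tilde v)),\\ \hat v-\tilde v&=(\tilde A+\tilde BK)z+\tilde L(Ce+D_yd).\end{aligned}\tag{13}$$

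Both systems have the form (2).

**Assumption 2.** System (12) has a certificate $(P_{\rm o},S_{\rm o},\alpha_{\rm o})$ with input weight $Q$. System (13), with input $(e,d)$, has a certificate $(P_{\rm c},S_{\rm c},\alpha_{\rm c})$ with a weight $Q_{\rm c}\succeq0$ such that $\mathcal E(P_{\rm o})\times\mathcal E(Q)\subseteq\mathcal E(Q_{\rm c})$. The two certificates may use different sectors, and $\sigma_i'$ belongs to both on an interval $\mathcal V_i\subseteq\mathbb R$. □

The *tube radius* $r_i$ is the maximum of $|v_i-\tilde v_i|$ and $|\hat v_i-\tilde v_i|$ over $(e,z,d)\in\mathcal E(P_{\rm o})\times\mathcal E(P_{\rm c})\times\mathcal E(Q)$. These are the quantities used in [1] to tighten the locality constraints. The plan is *admissible* if $\tilde v_i(k)+[-r_i,r_i]\subseteq\mathcal V_i$ for all $i$ and $k$.

Let $R_i^{\rm o}$ be the radius (6) of $\sigma_i$ on $\mathcal V_i$, computed with the sector of the observer certificate.

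### 4.2 Main result

**Theorem 6.** Let Assumptions 1 and 2 hold, and suppose that

$$r_i<R_i^{\rm o},\qquad i=1,\dots,\nu.\tag{14}$$

Choose $\vartheta\in(0,1)$ with $r_i\le\vartheta^2R_i^{\rm o}$ for all $i$. Set $\alpha=\max\{\alpha_{\rm o},\alpha_{\rm c}\}$ and $\rho^2=\alpha+(1-\alpha)\vartheta^2$.

(a) For every admissible plan, the loop (1), (11), with state $(e,z)$ and input $d$, is exponentially δISS with rate $\rho$ with respect to $\mathcal E(P_{\rm o})\times\mathcal E(P_{\rm c})$ and $\mathcal E(Q)$. The constants do not depend on the plan.

(b) Suppose that $\mathcal V_i=\mathbb R$ for all $i$, and let $u=K\hat x+u_0$. For every $\bar e\ge1$, the loop with state $(e,\hat x)$ and input $(d,u_0)$ is exponentially δISS with rate $\rho$ with respect to $\bar e\,\mathcal E(P_{\rm o})\times\mathbb R^n$ and $\mathcal E(Q)\times\mathbb R^m$. □

No joint Lyapunov inequality has to be solved, and the controller may keep the sector of [1]. Only the observer needs a sector margin. For tanh on $\mathbb R$, the observer sectors $[0,1.01]$ and $[0,1.1]$ allow tube radii of $0.19$ and $0.57$, respectively.

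Part (a) covers tube-based NMPC in which the nominal state is propagated by the model, since the plan is then independent of the disturbances. It does not cover re-optimisation of the nominal state from $\hat x$, which is used in [1].

### 4.3 Sharpness

**Theorem 7.** Let $\sigma$ be a twice continuously differentiable, non-affine scalar function with $\sigma'\in[a,b]$ on $\mathcal V=\mathbb R$. In both statements below, all neurons equal $\sigma$, Assumption 2 holds with the sector $[a,b]$, and all tube radii are smaller than $r$.

(a) If $r>R^{\rm o}$, there are a plant with three states and one neuron, a design (11), a setpoint and an admissible constant disturbance for which the loop has two distinct equilibria in $\mathcal E(P_{\rm o})\times\mathcal E(P_{\rm c})$.

(b) If $r>(b-a)/(2\sup|\sigma''|)$, there are a scalar plant with two neurons and offsets, and a design (11), with the following property. The origin is an undisturbed equilibrium, and no controller

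$$u(k)=\pi_k(y(0),\dots,y(k-1)),\qquad\pi_k(0,\dots,0)=0,\tag{15}$$

makes the loop δISS for $d\in\mathcal E(Q)$ and initial plant states in a neighbourhood of the origin. □

By part (a), the threshold in (14) is exact. For tanh with the sector $[0,1]$ it is zero, so without a margin no tube is thin enough for all networks.

The class (15) uses the same measurements as (11) and includes discontinuous and time-varying laws. Since $\sup|\tanh''|=4/(3\sqrt3)$, the thresholds in (a) and (b) both equal $\sqrt3/2$ for tanh and the sector $[0,4/3]$. Below that radius, every certified observer-based design is δISS. Above it, the whole class (15) can fail.

An LMI for the complete loop that uses only global incremental sector conditions cannot reproduce Theorem 6. Such an LMI would give δISS for disturbances of every amplitude. When $R^{\rm o}>0$, the designs of Theorem 7 satisfy (14) once the disturbance set is scaled down, yet they are not δISS at the original amplitude.

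## 5 Example

Consider an unstable scalar plant with a saturating actuator, unit feedback gain and noise of amplitude $\bar d$:

$$z^+=(1+\epsilon)z-\tanh(z+\bar d\,d),\qquad |d|\le1,\quad0<\epsilon<1/2.$$

Let $\bar z=P^{-1/2}$ be the radius of the certified state interval.

*Incremental sector condition.* Take any certificate with sector $[a,1]$, where $a=1/\cosh^2\bar v$, satisfying the locality constraint $\bar z+\bar d\le\bar v$. Setting $d=0$ and $s=a\zeta$ in (3) gives $(1+\epsilon-a)^2\le\alpha<1$. Hence $a>\epsilon$ and $1-\alpha\le2a$. Setting $z=0$ and $s=\zeta$ gives $\bar d^2\le(1-\alpha)\bar z^2$. For every choice of the sector, therefore,

$$\bar z\le\tfrac12\log(4/\epsilon),\qquad\bar d\le\sqrt2\,\bar v/\cosh\bar v\le1.$$

*Second-order sector condition.* Take $a=2\epsilon$, $\alpha=1-\epsilon$ and $\bar d=\bar z\sqrt{\epsilon/2}$. By the S-lemma for one constraint [15], a certificate exists if

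$$\frac{(1+\epsilon-t)^2}{1-\epsilon}+\frac{t^2}2\le1\qquad\text{for all }t\in[2\epsilon,1].$$

This holds at both endpoints, and hence throughout by convexity. Choose $\bar z+\bar d=R/2$. As $\epsilon\to0$, Theorem 4 and Proposition 3 give δISS with

$$\bar z\sim\frac14\sqrt{\frac{\log(1/\epsilon)}\epsilon},\qquad\bar d\sim\sqrt{\frac{\log(1/\epsilon)}{32}},\qquad\rho^2=1-\frac{3\epsilon}4,$$

and with overshoot $2/\sqrt3$.

Both certified sets thus improve by unbounded factors, even after the sector in [1] is optimised. The map is expanding on most of the new interval, so no constant quadratic δISS Lyapunov function exists there. This comparison is for a prescribed feedback gain, and the improvement may be smaller when the gain is also re-optimised.

## 6 Conclusions

A sector LMI contains more incremental information than the incremental sector condition extracts from it. We determined the radius on which it guarantees δISS within a factor $\sqrt2$, and asymptotically exactly for centred tanh neurons. The same argument gave a separation principle for δISS whose threshold is exact for global sectors.

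Three questions remain open: the exact radius between $R$ and $\bar R$, the threshold over all controllers for a general activation and sector, and δISS of NMPC schemes that re-optimise the nominal state.

## Appendix A: Proofs of the main results

We use the following normalisation. For a sector $[a,b]$, let $\ell=(b-a)/2$ and $\mu=(s-\frac{a+b}2\zeta)/\ell$. Then

$$M(\zeta,s)=\ell^2(\zeta^2-\mu^2).\tag{A.1}$$

The normalised activation is $\phi(v)=(\sigma(v)-\frac{a+b}2v)/\ell$, and likewise for $\psi$. Since this change is linear, a system written in terms of $\phi$ has the form (1) or (2).

### Proof of Lemma 1

We first show that $M(\zeta,\psi(\zeta))\ge0$ for $|\zeta|<R$. Otherwise $\psi(\zeta)/\zeta\notin[a,b]$. Assume that $\zeta>0$ and $\psi(\zeta)<a\zeta$, the other cases being symmetric.

Put $f(t)=\psi(t)-at$, and let $t_0$ be the last zero of $f$ in $[0,\zeta)$. The mean value theorem gives $t\in(t_0,\zeta)$ with $f'(t)<0$, and at this point also $f(t)<0$. Hence $t\in\mathcal Z$ and $\chi(t)=0$, so $R\le t<\zeta$, a contradiction.

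Now let $\zeta^2+\xi^2<R^2$. If $\zeta\notin\mathcal Z$, both terms of (5) are nonnegative. If $\zeta\in\mathcal Z$, then (4) gives $\xi^2\le\chi(\zeta)^2$, which is (5). The boundary follows by continuity, and the case $R=0$ is trivial. □

### Proof of Lemma 2

By (A.1), inequality (7) states that the map $(v,\xi)\mapsto(\phi(v),\phi'(v)\xi)$ is nonexpansive on the convex set $\{v\in\mathcal V,\ |\xi|\le R^{\rm o}\}$. Its Jacobian is

$$J=\begin{bmatrix}\theta&0\\ \tau&\theta\end{bmatrix},\qquad\theta=\phi'(v),\quad\tau=\phi''(v)\xi.$$

Definition (6) reads $R^{\rm o}=\inf(1-\phi'^2)/|\phi''|$. Hence $|\tau|\le1-\theta^2$, which has the form of the Schwarz–Pick inequality.

The matrix $I-J^\top J$ has diagonal entries $1-\theta^2-\tau^2\ge0$ and $1-\theta^2\ge0$. Its determinant is $(1-\theta^2)^2-\tau^2\ge0$. Therefore $\|J\|\le1$, and the claim follows by integration along segments. □

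### Proof of Proposition 3

(a) Here $\mathcal Z=\{|\zeta|>\bar v\}$, and by symmetry we take $\zeta>\bar v$. With $T=\tanh\zeta$ and $j=\zeta/T\ge1$,

$$M(\zeta,T)=T^2(1-aj)(j-1),\qquad -M(1,\psi'(\zeta))=T^2(a-\cosh^{-2}\zeta).$$

It follows that $\chi^2\ge(j-1)/a-j(j-1)$. Moreover,

$$\zeta^2=j^2-\zeta^2/\sinh^2\zeta\ge j^2-1\ge j(j-1).$$

Adding the two bounds and using that $j$ increases with $\zeta$, we obtain $\zeta^2+\chi^2\ge(\bar v\coth\bar v-1)\cosh^2\bar v$.

For the upper bound take $\zeta=\bar v+\log\bar v$ and let $\bar v\to\infty$. Then $aj\to0$, $\cosh^{-2}\zeta=o(a)$ and $j-1\sim\bar v$. Hence $\zeta+\chi(\zeta)\sim\sqrt{\bar v}\cosh\bar v$.

(b) With $T=|\tanh v|\in(0,1)$, the ratio in (6) equals $(b-1+T^2)/(bT)$. Its infimum is approached as $T\to\min\{\sqrt{b-1},1\}$. □

### Proof of Theorem 4

States are measured in $\|\cdot\|_P$ and inputs in $\|\cdot\|_Q$.

*Step 1: invariance.* If $\|z\|,\|d\|\le1$, then $|\zeta_i|\le R_i$. Lemma 1 with $\xi=0$ and (3) give $\|z^+\|\le1$.

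*Step 2: the summed inequality.* Along such a trajectory, a variation $(\delta z,\delta d)$ satisfies (2) with preactivation $\xi=\mathsf F\delta z+\mathsf E\delta d$ and activation $\delta s_i=\psi_i'(\zeta_i)\xi_i$. Suppose that

$$\|z\|^2+\|\delta z\|^2\le\vartheta^{-2},\qquad\|d\|^2+\|\delta d\|^2\le\vartheta^{-2}.\tag{A.2}$$

For every angle $t$, the vectors $z\cos t+\delta z\sin t$ and $d\cos t+\delta d\sin t$ have norm at most $1/\vartheta$. Hence $|\zeta_i\cos t+\xi_i\sin t|\le r_i/\vartheta\le R_i$, that is, $\zeta_i^2+\xi_i^2\le R_i^2$.

Apply (3) to the trajectory and to the variation, and add. By Lemma 1,

$$\|z^+\|^2+\|\delta z^+\|^2\le\alpha\big(\|z\|^2+\|\delta z\|^2\big)+(1-\alpha)\big(\|d\|^2+\|\delta d\|^2\big).\tag{A.3}$$

*Step 3: variation of the initial state.* Let

$$N=\frac{\|\delta z\|}{\sqrt{1-\vartheta^2\|z\|^2}}.$$

The first inequality in (A.2) is equivalent to $N\le1/\vartheta$. Take $\delta d=0$ and scale $\delta z\ne0$ so that $N=1/\vartheta$. Then (A.3) gives

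$$\|\delta z^+\|^2\le\rho^2\vartheta^{-2}-\|z^+\|^2\le\rho^2\vartheta^{-2}\big(1-\vartheta^2\|z^+\|^2\big).$$

Thus $N^+\le\rho N$. By linearity, this holds for every $\delta z$.

*Step 4: variation of the input.* Take $\delta z(0)=0$ and $\max_{j<k}\|\delta d(j)\|\le\sqrt{1-\vartheta^2}/\vartheta$. The second inequality in (A.2) holds at all times $j<k$, and (A.3) propagates the first. Hence $N(k)\le1/\vartheta$. Scaling and superposition now give, for an arbitrary variation,

$$N(k)\le\rho^kN(0)+\frac{\max_{j<k}\|\delta d(j)\|}{\sqrt{1-\vartheta^2}}.$$

*Step 5: integration.* On $\mathcal E(P)$ we have $\|\delta z\|\le N\le\|\delta z\|/\sqrt{1-\vartheta^2}$. Join the two initial states and the two input sequences by segments. By convexity and Step 1, all intermediate trajectories stay in $\mathcal E(P)$. Integrating the bound of Step 4 along the segments gives (10). □

### Proof of Theorem 5

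*Step 1: parameters.* The set $\mathcal Z$ is open and $\chi$ is continuous on it. We can therefore choose $\zeta_0\in\mathcal Z\setminus\{0\}$ and $\chi_0>\chi(\zeta_0)$ with $r_0=|\zeta_0|+\chi_0<r$.

Let $\phi$ be the normalisation of $\psi$, and put $\phi_0=\phi(\zeta_0)$ and $\phi_1=\phi'(\zeta_0)$. Then $|\phi_1|>1$ and $\zeta_0^2-\phi_0^2<\chi_0^2(\phi_1^2-1)$. Choose $\beta$ close to $1/\phi_1$ such that

$$\beta\phi_1>1,\qquad|\beta|<1,\qquad\zeta_0^2-\phi_0^2\le\chi_0^2(\beta^{-2}-1).$$

Set $P_1=1/(r_0|\zeta_0|)$, $P_2=1/(r_0\chi_0)$ and $S=P_2/(\beta^{-2}-1)$. Since $P_1\zeta_0^2+P_2\chi_0^2=1$, we have

$$(P_1+S)\zeta_0^2\le1+S\phi_0^2,\qquad(P_2+S)\beta^2=S.\tag{A.4}$$

*Step 2: the network.* Let $\zeta_{1,2}=z_1\pm z_2$, $\mu_i=\phi(\zeta_i)$ and $\mu_\pm=(\mu_1\pm\mu_2)/2$. Define

$$z_j^+=(1-\tau_j)z_j+\tau_jf_j,\qquad f_1=\zeta_0\,\frac{S\phi_0\mu_++d}{1+S\phi_0^2},\qquad f_2=\beta\mu_-.$$

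Here $\tau_j=\varepsilon(P_j+S)/P_j$, with $\varepsilon>0$ small enough that $\tau_1,\tau_2<1$.

*Step 3: the certificate.* Regard $\mu_1$ and $\mu_2$ as free variables. The Cauchy–Schwarz inequality and (A.4) give

$$\sum_j(P_j+S)f_j^2\le S(\mu_+^2+\mu_-^2)+d^2.$$

By convexity of the square, with $P=\operatorname{diag}(P_1,P_2)$,

$$\|z^+\|_P^2+\varepsilon S\big(z_1^2+z_2^2-\mu_+^2-\mu_-^2\big)\le(1-\varepsilon)\|z\|_P^2+\varepsilon d^2.$$

The bracket equals $\frac12\sum_i(\zeta_i^2-\mu_i^2)$, so this is (3). The radii are $(1/P_1+1/P_2)^{1/2}=r_0$.

*Step 4: instability.* For $d=1$, the point $z=(\zeta_0,0)$ is an equilibrium with $\|z\|_P^2=|\zeta_0|/r_0<1$. The Jacobian there is diagonal, and its second entry is $1+\tau_2(\beta\phi_1-1)>1$. □

### Proof of Theorem 6

We measure $e$, $z$ and $d$ in the norms defined by $P_{\rm o}$, $P_{\rm c}$ and $Q$.

*Step 1: invariance.* If $\|e\|,\|z\|,\|d\|\le1$, admissibility places $v_i$, $\hat v_i$ and $\tilde v_i$ in $\mathcal V_i$. All sector terms in both certificates are then nonnegative, so $\|e^+\|,\|z^+\|\le1$.

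*Step 2: contraction of the complete loop.* Suppose that $\vartheta\|e\|<1$, $\|d\|\le1$ and $v_i,\hat v_i\in\mathcal V_i$. Define the following norm on variations:

$$N=\max\left\{\frac{\|\delta e\|}{\sqrt{1-\vartheta^2\|e\|^2}},\ \vartheta\|\delta z\|\right\}.$$

Take $\delta d=0$ and scale the variation so that $N=1/\vartheta$. Then $\|e\|^2+\|\delta e\|^2\le\vartheta^{-2}$ and $\|\delta z\|\le\vartheta^{-2}$. Since $v-\tilde v$ and $\hat v-\tilde v$ are linear in $(e,z,d)$,

$$|\delta v_i|,\ |\delta\hat v_i|\le r_i\max\{\|\delta e\|,\|\delta z\|\}\le r_i\vartheta^{-2}\le R_i^{\rm o}.$$

The variation of (12) has preactivation $\delta v_i-\delta\hat v_i$ and activation $\sigma_i'(v_i)\delta v_i-\sigma_i'(\hat v_i)\delta\hat v_i$. Apply the observer certificate to (12) and to its variation, and add. Lemma 2 gives

$$\|e^+\|^2+\|\delta e^+\|^2\le\alpha_{\rm o}\vartheta^{-2}+1-\alpha_{\rm o}\le\rho^2\vartheta^{-2}.$$

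Consequently $\|\delta e^+\|^2\le\rho^2\vartheta^{-2}(1-\vartheta^2\|e^+\|^2)$.

The variation of (13) has activation $\sigma_i'(\hat v_i)\delta\hat v_i$, which lies in the controller sector. Assumption 2 also implies $\|(\delta e,0)\|_{Q_{\rm c}}\le\|\delta e\|$. The controller certificate therefore gives

$$\vartheta^2\|\delta z^+\|^2\le\alpha_{\rm c}\vartheta^{-2}+1-\alpha_{\rm c}\le\rho^2\vartheta^{-2}.$$

Hence $N^+\le\rho N$, and by linearity this holds for every variation with $\delta d=0$.

*Step 3: proof of (a).* On the invariant set, $N$ is uniformly equivalent to the Euclidean norm. The Jacobians of the loop are bounded uniformly in the plan, because the $\sigma_i'$ are bounded. A general variation thus satisfies $N^+\le\rho N+c\|\delta d\|$ for a fixed constant $c$. Iterate this inequality and integrate along segments, as in Step 5 of the proof of Theorem 4.

*Step 4: proof of (b).* The sector conditions now hold everywhere. Hence $\bar e\,\mathcal E(P_{\rm o})$ is invariant and $\|e(k)\|^2\le1+\alpha_{\rm o}^k(\bar e^2-1)$. There is thus a time $k_0$, independent of the trajectory, after which $\vartheta^2\|e(k)\|^2\le(1+\vartheta^2)/2$.

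From that time on, Step 2 applies with $\delta z=\delta\hat x$ and $\delta u_0=0$. The Jacobians with respect to the state, $d$ and $u_0$ are globally bounded. The first $k_0$ steps therefore affect only the constants, and we conclude as in Step 3. □

### Proof of Theorem 7(a)

*Step 1: the loop.* Choose $v_0$ and $r_0\in(0,r)$ such that $r_0|\phi''(v_0)|>1-\theta^2$, where $\theta=\phi'(v_0)$. Since $\phi''(v_0)\ne0$ and $|\phi'|\le1$ on $\mathbb R$, we have $|\theta|<1$. Fix $\gamma>1$ with $\gamma^2r_0<r$.

For $p\in(2/3,1)$ and $\varepsilon>0$, consider the plant

$$\begin{aligned}x_1^+&=\phi(v),& v&=\theta x_1+u+w,\\ x_2^+&=px_2+(1-p)(x_1-\theta v),\qquad& y&=x_2,\\ x_3^+&=px_3,& w&=\varepsilon d,\quad|d|\le1.\end{aligned}$$

Take $K=(-\theta,0,1)$, $\tilde L=0$ and $L=(0,0,(1-p)\Lambda)^\top$, where $\Lambda=\operatorname{sign}(\phi''(v_0))\,r_0/\varepsilon$. Use the setpoint with $\tilde v=v_0$. Below we use the identity

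$$(pf+(1-p)g)^2=pf^2+(1-p)g^2-p(1-p)(f-g)^2.$$

*Step 2: the observer certificate.* With $\zeta=\theta e_1+w$ and $f=e_1-\theta\zeta$, system (12) reads

$$e_1^+=\mu,\qquad e_2^+=pe_2+(1-p)f,\qquad e_3^+=pe_3-(1-p)\Lambda e_2.$$

Direct expansion gives $f^2-w^2=(1-\theta^2)(e_1^2-\zeta^2)$. For $\omega=1-\theta^2+\tau$, consider the quadratic form

$$\Phi(e_1,w)=f^2+\omega\zeta^2-p\omega e_1^2-\gamma^2w^2.$$

At $p=1$ it equals $\tau(\zeta^2-e_1^2)-(\gamma^2-1)w^2$, which is negative definite for small $\tau>0$ because $|\theta|<1$. Fix such a $\tau$, and then $p<1$ close enough to one that $\Phi$ remains negative definite. These choices do not depend on $\varepsilon$.

For $W_{\rm o}=e_2^2+(1-p)\omega e_1^2+q_{\rm o}e_3^2$ we obtain

$$W_{\rm o}^++(1-p)\omega(\zeta^2-\mu^2)-pW_{\rm o}-(1-p)\gamma^2w^2\le(1-p)\big[\Phi-p(e_2-f)^2+q_{\rm o}\Lambda^2e_2^2\big].$$

The form $\Phi-p(e_2-f)^2$ is negative definite in $(e_1,e_2,w)$, so the right-hand side is nonpositive for small $q_{\rm o}>0$. This is a certificate with $\|e\|_{P_{\rm o}}^2=W_{\rm o}/(\gamma\varepsilon)^2$. On its ellipsoid, $|e_2|\le\gamma\varepsilon$ and $e_1=O(\varepsilon)$.

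*Step 3: the controller certificate.* System (13) has preactivation $z_3$ and reads

$$z_1^+=\mu,\qquad z_2^+=pz_2+(1-p)(z_1-\theta z_3),\qquad z_3^+=pz_3+(1-p)\Lambda e_2.$$

Let $W_{\rm c}=z_3^2+q_{\rm c}(z_1^2+z_2^2)$. Using $p>2/3$, we find

$$\begin{aligned}&W_{\rm c}^++q_{\rm c}(z_3^2-\mu^2)-pW_{\rm c}-(1-p)\gamma^2\Lambda^2e_2^2\\&\qquad\le2q_{\rm c}z_3^2-(1-p)\big[p(z_3-\Lambda e_2)^2+(\gamma^2-1)\Lambda^2e_2^2\big].\end{aligned}$$

This is nonpositive for small $q_{\rm c}>0$. Assumption 2 thus holds with $\|z\|_{P_{\rm c}}^2=W_{\rm c}/(\gamma^4r_0^2)$ and $\|(e,d)\|_{Q_{\rm c}}^2=e_2^2/(\gamma\varepsilon)^2$. The tube radius is at most $\gamma^2r_0+O(\varepsilon)$, which is below $r$ for small $\varepsilon$.

*Step 4: two equilibria.* Set $d=1$ and $z_3=t$, so that $\hat v=v_0+t$. At an equilibrium,

$$\zeta=\varepsilon+\theta\big(\phi(\hat v+\zeta)-\phi(\hat v)\big).$$

By the contraction principle, this equation has a unique solution. It is continuous in $t$, nonzero and of order $\varepsilon$.

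Let $\theta_t\in[-1,1]$ be the slope of the chord of $\phi$ between $\hat v$ and $\hat v+\zeta$. Then $\zeta=\varepsilon/(1-\theta\theta_t)$ and $e_2=(\theta_t-\theta)\zeta$. The remaining states are determined by $t$, so equilibria correspond to the solutions of

$$t=F_\varepsilon(t):=\operatorname{sign}(\phi''(v_0))\,r_0\,\frac{\theta_t-\theta}{1-\theta\theta_t}.$$

The function $F_\varepsilon$ is continuous and $|F_\varepsilon|\le r_0$. As $\varepsilon\to0$, we have $\theta_t\to\phi'(v_0+t)$. The pointwise limit $F_0$ satisfies $F_0(0)=0$ and

$$F_0'(0)=\frac{r_0|\phi''(v_0)|}{1-\theta^2}>1.$$

Hence, for some $t_0>0$ and all small $\varepsilon$, we have $F_\varepsilon(t_0)>t_0$ and $F_\varepsilon(-t_0)<-t_0$. There is therefore a fixed point in $(t_0,r_0]$ and another in $[-r_0,-t_0)$.

Evaluating the two certificates at either equilibrium gives first $\|e\|_{P_{\rm o}}\le1$ and then $\|z\|_{P_{\rm c}}\le1$. □

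### Proof of Theorem 7(b)

*Step 1: the plant.* Choose $v_0$ and $r_0<r$ with $\Gamma=r_0|\phi''(v_0)|>1$. The function

$$f(t)=\phi(v_0+t)+\phi(v_0-t)-2\phi(v_0)$$

is even and satisfies $|f'|\le2$. Near zero, $f'(t)=2\phi''(v_0)t+o(t)$ and $f(t)=O(t^2)$.

For small $\varepsilon>0$, set $\lambda=\varepsilon^{-3}$ and $g=r_0\varepsilon^4/2$, and consider

$$x^+=\lambda x+u+g\big[f(u+\varepsilon^2d_1)+\varepsilon^3d_2\big],\qquad y=x,\qquad d_1^2+d_2^2\le1.$$

*Step 2: the certificates.* Take $L=\lambda$, $\tilde L=0$ and $K=-\lambda$. In (12), the preactivations are $\zeta_{1,2}=\pm\varepsilon^2d_1$. With $\bar e=g\varepsilon^2(2+\varepsilon)$,

$$\frac{e^+}{\bar e}=\frac{\mu_1/\varepsilon^2+\mu_2/\varepsilon^2+\varepsilon d_2}{2+\varepsilon}.$$

Convexity of the square gives

$$\Big(\frac{e^+}{\bar e}\Big)^2+\sum_i\frac{\zeta_i^2-\mu_i^2}{(2+\varepsilon)\varepsilon^4}\le d_1^2+d_2^2,$$

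which is a certificate with $\alpha_{\rm o}=0$.

In (13), $\zeta_{1,2}=\mp\lambda z$ and $z^+=\lambda e+g(\mu_1+\mu_2)$. Put $\alpha_{\rm c}=2g\lambda=r_0\varepsilon$ and $\bar z=\lambda\bar e/(1-\alpha_{\rm c})$. Convexity now gives

$$\Big(\frac{z^+}{\bar z}\Big)^2+\frac{\alpha_{\rm c}}2\sum_i\frac{\zeta_i^2-\mu_i^2}{\lambda^2\bar z^2}\le\alpha_{\rm c}\Big(\frac z{\bar z}\Big)^2+(1-\alpha_{\rm c})\Big(\frac e{\bar e}\Big)^2.$$

Assumption 2 holds, and the tube radii $\lambda\bar z+\varepsilon^2$ tend to $r_0$ as $\varepsilon\to0$.

*Step 3: disturbances that leave the origin at rest.* Let $\bar w=\varepsilon^2(1-\varepsilon)$ and

$$d^\pm=\big(\pm(1-\varepsilon),\ -f(\bar w)/\varepsilon^3\big).$$

The second entry is $O(\varepsilon)$, so both vectors are admissible for small $\varepsilon$. Under $d^\pm$, the plant becomes

$$x^+=\lambda x+u+n_\pm(u),\qquad n_\pm(u)=g\big[f(u\pm\bar w)-f(\bar w)\big].$$

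Here $n_\pm(0)=0$. For any controller (15) and any sequence of signs, $x(0)=0$ therefore gives $x\equiv0$.

Let $\beta=g|f'(\bar w)|$, so that $\lambda^2\beta\to\Gamma$ as $\varepsilon\to0$. The derivatives $n_\pm'(0)$ have modulus $\beta$ and opposite signs. For each small $\varepsilon$ there is thus $u_*>0$ such that, for $|u|\le u_*$,

$$|n_\pm(u)|\le2\beta|u|,\qquad|n_+(u)-n_-(u)|\ge2(1-\varepsilon)\beta|u|.\tag{A.5}$$

*Step 4: failure of every controller.* Let $x(0)\ne0$. By (15), the values $x(k)$, $u(k)$ and $u(k+1)$ do not depend on $d(k)$. We may therefore choose $d(k)\in\{d^+,d^-\}$ recursively so that

$$|\lambda x(k+1)+u(k+1)|\ge\frac\lambda2\,\big|n_+(u(k))-n_-(u(k))\big|.\tag{A.6}$$

Put $X=\sup_k|x(k)|$ and $U=\sup_k|u(k)|$. Suppose that

$$X\le x_*:=\frac{(1-2g)\,u_*}{1+\lambda}.$$

Since $|n_\pm(u)|\le2g|u|$ for all $u$, the plant equation gives $U\le u_*$. By (A.5), it then gives $(\lambda-1)X\le(1+2\beta)U$.

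The left-hand side of (A.6) equals $|x(k+2)-n_\pm(u(k+1))|$, which is at most $X+2\beta U$. Taking the supremum in (A.6) and multiplying by $\lambda$, we obtain

$$(1-\varepsilon)\lambda^2\beta\,U\le\Big(\frac{\lambda(1+2\beta)}{\lambda-1}+2\lambda\beta\Big)U.$$

As $\varepsilon\to0$, the coefficient on the left tends to $\Gamma>1$ and that on the right tends to $1$. For small $\varepsilon$ this forces $U=0$, and hence $X=0$, a contradiction.

Thus every nonzero initial state leaves $[-x_*,x_*]$ under some admissible disturbance, while the zero initial state stays at zero under the same disturbance. This excludes δISS. □
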